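\documentclass[letterpaper,10pt,twocolumn]{article}
\usepackage[margin=0.75in]{geometry}
\usepackage{mathptmx,amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{protocol}{Protocol}
\newtheorem{remark}{Remark}

\newcommand{\T}{^{\mathsf T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\trace}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\Ric}{Ric}

\title{\textbf{An Elementary Proof of the Solvability Conditions for
Scale-free $H_2$ Almost State Synchronization}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the theorem of Liu,
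Saberi, Stoorvogel and Nojavanzadeh on scale-free $H_2$ almost state
synchronization of identical linear agents by linear collaborative
protocols. Necessity is proved directly, mainly from exponential
trajectories that no protocol can see, without almost disturbance
decoupling theory. Sufficiency follows from one Lyapunov inequality, one
transfer formula and a trace argument that supplies the observer. We
exclude the trivial case of stable, undisturbed agents, and we adjust the
original statement in two places where examples show that this is
unavoidable. The condition on zeros must allow zeros on the imaginary axis
and redundant disturbance inputs. Also, the Riccati equation of the
original partial-state protocol can lack a positive definite solution. We
show that this protocol works whenever it is defined, and that with a
Kalman gain it works in every solvable case.
\end{abstract}

\section{Introduction}

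A multi-agent system (MAS) synchronizes when its agents approach a common
trajectory by exchanging information with their neighbors. The books
\cite{ren-book,wu-book} describe the subject and its applications. For
homogeneous networks, the theory began with integrators under full-state
coupling \cite{saber-murray,ren-beard}. It was extended to general linear
agents and partial-state coupling, in particular by letting the protocols
communicate with each other \cite{scardovi,li-duan}. An agent that measures
only relative quantities is called non-introspective. A protocol is called
scale-free if it is designed without knowledge of the graph or of the
number of agents.

Disturbances usually rule out exact synchronization, and one asks instead
that their effect be made arbitrarily small; see \cite{saberi-book}. For
disturbances of finite power this is the $H_\infty$ almost synchronization
problem of \cite{peymani}, which has a scale-free solution in
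\cite{liu-hinf}. For bounded disturbances, adaptive scale-free protocols
are given in \cite{adaptive}.

For white noise the relevant measure is the $H_2$ norm. Solvability
conditions for designs that use some information about the graph are found
in \cite{stoorvogel-ejc}. The scale-free problem was solved by Liu, Saberi,
Stoorvogel and Nojavanzadeh \cite[Theorems 1 and 2]{source}, and theirs is
the only earlier proof that we know. For necessity it invokes the theory of
$H_2$ almost disturbance decoupling \cite{sls}. For sufficiency it
triangularizes a reduced Laplacian, carries out three Lyapunov
computations, and takes as known that an $H_\infty$ Riccati equation has a
positive definite solution.

In this paper, we prove both theorems from textbook linear systems theory.
There are three simplifications.
\begin{enumerate}
\item Decoupling theory is not needed. A transfer function with small $H_2$
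norm is small at each point of the open right half plane. It then suffices
to write down signals that the protocol cannot see or cannot affect.
\item One Lyapunov inequality covers the feedback and the observer, and one
transfer formula covers both types of coupling. No triangularization is
needed, because agent matrices commute with network matrices.
\item The observer comes from the ordinary Kalman filter equation, through
a short trace argument. No existence theory for $H_\infty$ Riccati
equations is used.
\end{enumerate}

Two points in \cite[Theorem 2]{source} need care. First, if ``minimum
phase'' excludes zeros on the imaginary axis, then it is not a necessary
condition. Likewise, left invertibility is necessary only after redundant
disturbance inputs are removed. We prove the equivalence with the exact
condition, and this contains the sufficiency claimed in \cite{source}.
Second, the Riccati equation that defines the partial-state protocol can
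fail to have a positive definite solution. We treat every such solution
that exists, and add a gain that is always available.
Section~\ref{sec:ex} contains the examples.

The protocol structure and the error coordinates are taken from
\cite{source}. So are the Lyapunov matrix $(\rho P)^{-1}$ and the idea of
multiplying an $H_2$ bound by an $H_\infty$ bound. Commuting exponentials
appear in \cite{scardovi}, and evaluating a closed loop at right half plane
zeros is a classical device \cite{zames}. Lemma~\ref{lem:lyap} is the
standard mixed $H_2/H_\infty$ bound \cite{bernstein}.
Lemma~\ref{lem:kalman} is a form of the classical theorem on cheap control
\cite{kwakernaak,francis}, and our proof of it is in the spirit of
\cite{schumacher}. Both lemmas are proved in full below.

\subsection*{Notations and Background}

We write $M\T$, $M^*$, $\im M$ and $\|M\|$ for the transpose, conjugate
transpose, image and induced Euclidean norm of $M$. For a stable, strictly
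proper transfer matrix $G$ with impulse response $g$,
\[
\|G\|_{H_2}^2=\int_0^\infty\trace(gg\T)\,dt,\qquad
\|G\|_{H_\infty}=\sup_{\re s=0}\|G(s)\|.
\]
By Parseval's identity, the $H_2$ norm of a product is at most the $H_2$
norm of any one factor times the $H_\infty$ norms of the others. The
Cauchy--Schwarz inequality, applied to $G(s)=\int_0^\infty g(t)e^{-st}dt$,
gives
\begin{equation}\label{eq:cs}
\|G(s)\|\le (2\re s)^{-1/2}\|G\|_{H_2}\qquad(\re s>0).
\end{equation}
We use Lyapunov's theorem, the eigenvector tests for stabilizability and
detectability, and the following fact \cite{lancaster}: if $(F,D)$ is
stabilizable and $\Sigma>0$, then
\begin{equation}\label{eq:lq}
F\T P+PF-PDD\T P+\Sigma=0
\end{equation}
has a unique solution $P>0$.

A graph on the nodes $1,\dots,N$ is given by weights $a_{ij}\ge0$ with
$a_{ii}=0$, where $a_{ij}>0$ means that there is an edge from $j$ to $i$.
Its Laplacian $L$ is defined by $(Lk)_i=\sum_j a_{ij}(k_i-k_j)$. Thus
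$L\one=0$, where $\one$ is the vector of ones. The graph contains a
directed spanning tree if and only if $\ker L=\R\one$. In that case zero is
an algebraically simple eigenvalue of $L$, and the other eigenvalues have
positive real part \cite[Lemma 3.3]{ren-beard}, \cite{caughman}.

The $(N-1)\times N$ matrix $\Pi=(I\;\;{-\one})$ has kernel $\R\one$. Hence
$\Pi L=\bar L\Pi$, where $\bar L$ represents $L$ on $\R^N/\R\one$. Passing
to this quotient removes one zero eigenvalue, so $-\bar L$ is Hurwitz if
there is a directed spanning tree.

A signal without an agent index is the stack of the signals of all agents.
On stacked signals, an agent matrix such as $A$ acts as $I\otimes A$, and a
network matrix such as $L$ acts as $L\otimes I$. The two kinds of matrices
commute, and we omit the Kronecker products. A bar on a signal means that
$\Pi$ is applied, so that $\bar x_i=x_i-x_N$.

\section{Problem formulation}

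The MAS consists of $N\ge2$ agents
\begin{equation}\label{eq:agent}
\dot x_i=Ax_i+Bu_i+E\omega_i,\qquad y_i=Cx_i,
\end{equation}
with state $x_i\in\R^n$, input $u_i$, output $y_i$ and disturbance
$\omega_i$. Agent $i$ receives
\begin{equation}\label{eq:zeta}
\zeta_i=\sum_{j=1}^N a_{ij}(y_i-y_j),\qquad
\hat\zeta_i=\sum_{j=1}^N a_{ij}(\xi_i-\xi_j),
\end{equation}
where $\xi_j$ is generated by the protocol of agent $j$. Full-state
coupling is the case $C=I$.

Let $\mathbb G$ be a nonempty class of graphs, possibly of different sizes,
which is closed under multiplying all weights of a graph by a positive
number. The main example is the class of all graphs that contain a directed
spanning tree.

\begin{problem}\label{prob}
The \textbf{scale-free $H_2$ almost state synchronization problem} on
$\mathbb G$ asks for a protocol
\begin{equation}\label{eq:prot}
\begin{aligned}
\dot x_{i,c}&=A_cx_{i,c}+B_c\zeta_i+C_c\hat\zeta_i,\\
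u_i&=F_cx_{i,c},\qquad \xi_i=H_cx_{i,c},
\end{aligned}
\end{equation}
whose matrices depend on a parameter $\rho\ge1$ but not on the graph, such
that for every graph in $\mathbb G$ and all $i,j$:
\begin{itemize}
\item if $\omega=0$, then $x_i(t)-x_j(t)\to0$ for every $\rho\ge1$ and all
initial conditions;
\item the transfer matrix $T_{ij}$ from $\omega$ to $x_i-x_j$ satisfies
$\|T_{ij}\|_{H_2}\to0$ as $\rho\to\infty$.
\end{itemize}
\end{problem}

\begin{remark}\label{rem:class}
This is Problem 1 of \cite{source} with the class of graphs made explicit.
Closure under scaling says that the coupling strength is unknown, and it is
also used in \cite{source}. If $A$ is Hurwitz and $E=0$, then $u=0$ solves
the problem on every graph. \emph{We exclude this trivial case.} The
exclusion is used only to show that a spanning tree is necessary.
\end{remark}

\section{$H_2$ almost state synchronization: solvability conditions and
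protocol design}

We label the conditions as in \cite[Theorem 2]{source}.
\begin{itemize}
\item[(a)] $(A,B)$ is stabilizable and $(C,A)$ is detectable.
\item[(b)] No eigenvalue of $A$ has positive real part.
\item[(c)] If $\re s>0$ and complex vectors $h,v$ satisfy $(sI-A)h=Ev$ and
$Ch=0$, then $h=0$.
\item[(d)] Every graph in $\mathbb G$ contains a directed spanning tree.
\item[(e)] $\im E\subseteq\im B$.
\end{itemize}
When $E$ has independent columns, (c) says that
$\left(\begin{smallmatrix}sI-A&-E\\C&0\end{smallmatrix}\right)$ has full
column rank for $\re s>0$. That is, $(A,E,C,0)$ is left invertible and has
no invariant zero in the open right half plane. In particular, condition
(c) of \cite{source}, ``minimum phase and left invertible'', implies ours.
Left invertibility cannot be necessary for arbitrary $E$, since appending a
zero column destroys it and leaves the problem unchanged.

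Below, $c$ denotes constants that depend only on the agent model and the
graph. In particular, they do not depend on $\rho$.

\subsection{Full-state coupling}

\begin{protocol}[Full-state coupling \cite{source}]\label{p1}
Let $P>0$ solve
\begin{equation}\label{eq:P}
A\T P+PA-PBB\T P+I=0.
\end{equation}
Agent $i$ transmits $\xi_i=\chi_i$ and uses
\[
\dot\chi_i=A\chi_i+Bu_i+\rho(\zeta_i-\hat\zeta_i),\qquad
u_i=-\rho B\T P\chi_i.
\]
\end{protocol}

\begin{theorem}\label{thm1}
Consider the MAS \eqref{eq:agent}, \eqref{eq:zeta} with $C=I$, where
$E\ne0$ or $A$ is not Hurwitz.
\begin{enumerate}
\item Problem~\ref{prob} is solvable if and only if $(A,B)$ is stabilizable
and (b), (d), (e) hold.
\item Under these conditions Protocol~\ref{p1} solves it, and
$\|T_{ij}\|_{H_2}\le c\rho^{-1/2}$ for all $\rho\ge1$.
\end{enumerate}
\end{theorem}

The proof uses one lemma.

\begin{lemma}\label{lem:lyap}
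Suppose that $W>0$, $\kappa>0$ and
\[
FW+WF\T+DD\T+\kappa^2W^2\le0.
\]
Then $F$ is Hurwitz, and $\Phi(s)=(sI-F)^{-1}D$ satisfies
$\|\Phi\|_{H_2}^2\le\trace W$ and $\|\Phi\|_{H_\infty}\le1/\kappa$.
\end{lemma}

\begin{proof}
By Lyapunov's theorem $F$ is Hurwitz and
$\int_0^\infty e^{Ft}DD\T e^{F\T t}dt\le W$, which gives the first bound.
For $\re s=0$, put $y=\Phi(s)v$ and $z=W^{-1}y$. Then $Fy=sy-Dv$ and $z^*y$
is real. Evaluating the hypothesis at $z$ gives
\[
\kappa^2\|y\|^2\le2\re(z^*Dv)-\|D\T z\|^2\le\|v\|^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}]
\emph{Sufficiency.} Write $E=BX$. For later use we allow an error $\eta$ in
the signal $\zeta=Lx$, so that
\begin{equation}\label{eq:chi}
\dot\chi=A\chi+Bu+\rho(Lx-\eta-L\chi).
\end{equation}
Protocol~\ref{p1} is the case $\eta=0$. With $e=\bar x-\bar\chi$ we obtain
the cascade
\begin{equation}\label{eq:cascade}
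\begin{aligned}
\dot{\bar x}&=(A-\rho BB\T P)\bar x+B(X\bar\omega+\rho B\T Pe),\\
\dot e&=(A-\rho\bar L)e+E\bar\omega+\rho\bar\eta.
\end{aligned}
\end{equation}
In terms of transfer matrices,
\begin{equation}\label{eq:transfer}
\bar x=G\,(X+B\T PRE)\,\bar\omega+\rho\,GB\T PR\,\bar\eta,
\end{equation}
where
\[
G=(sI-A+\rho BB\T P)^{-1}B,\quad R=\rho(sI-A+\rho\bar L)^{-1}.
\]
For $F=A-\rho BB\T P$ and $W=(\rho P)^{-1}$, equation \eqref{eq:P} gives
\[
FW+WF\T+BB\T+\rho W^2=(\rho^{-1}-1)BB\T\le0.
\]
By Lemma~\ref{lem:lyap}, $F$ is Hurwitz and
\begin{equation}\label{eq:G}
\|G\|_{H_2}\le c\rho^{-1/2},\qquad\|G\|_{H_\infty}\le\rho^{-1/2}.
\end{equation}
Next, $e^{At}$ grows at most polynomially by (b), and $-\bar L$ is Hurwitz
by (d). So for some $\alpha>0$ and all $\rho\ge1$,
\[
\|e^{(A-\rho\bar L)t}\|=\|e^{At}e^{-\rho\bar Lt}\|
\le c(1+\rho t)^ne^{-\alpha\rho t}.
\]
Hence $A-\rho\bar L$ is Hurwitz, and integrating against $\rho\,dt$ gives
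$\|R\|_{H_\infty}\le c$. Thus \eqref{eq:cascade} is asymptotically stable,
and the transfer matrix in the first term of \eqref{eq:transfer} has $H_2$
norm at most $c\rho^{-1/2}$. Since $\eta=0$ and $x_i-x_j$ is a fixed linear
function of $\bar x$, this proves part 2.

\emph{Necessity.} We show that, for arbitrary $C$, solvability implies
(a)--(e). Fix a solution \eqref{eq:prot} and a graph in $\mathbb G$. By
linearity we may use complex trajectories. By \eqref{eq:cs},
\begin{equation}\label{eq:point}
T_{ij}(s)\to0\quad\text{as }\rho\to\infty,\text{ whenever }\re s>0.
\end{equation}

\emph{1) What the protocol cannot affect.} Let $z^*B=0$ and $d=x_1-x_2$.
Then
\[
z^*\dot d=z^*Ad+z^*E(\omega_1-\omega_2).
\]
If $z\ne0$ and $z^*A=sz^*$, then synchronization forces $\re s<0$. So
$(A,B)$ is stabilizable. For any $z$ with $z^*B=0$, the same equation gives
$z^*(I-A)T_{12}(1)=z^*(E,-E,0,\dots,0)$. Hence $z^*E=0$ by
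\eqref{eq:point}, which proves (e).

\emph{2) What the protocol cannot see.} Let $(sI-A)h=Ev$, where either
$\re s>0$, or $\re s=0$ and $v=0$. Let $k\in\R^N$, and suppose that $Ch=0$
or $Lk=0$. We claim that
\begin{equation}\label{eq:claim}
(k_i-k_j)h=0\qquad\text{for all }i,j.
\end{equation}
The signals
\[
x_i=k_ie^{st}h,\qquad\omega_i=k_ie^{st}v,\qquad x_{i,c}=0
\]
give $\zeta=0$ and $\hat\zeta=0$, so they form a closed-loop trajectory for
every $\rho$. If $v=0$, synchronization yields \eqref{eq:claim}. If
$\re s>0$, write $x_i-x_j$ as a free response, which tends to zero, plus
the convolution of $\omega$ with the impulse response of $T_{ij}$.
Multiplying by $e^{-st}$ and letting $t\to\infty$ gives
\[
(k_i-k_j)h=T_{ij}(s)(k\otimes v),
\]
and \eqref{eq:claim} follows from \eqref{eq:point}.

Taking $k=(1,0,\dots,0)\T$ and $Ch=0$ in \eqref{eq:claim} proves
detectability and (c). For (d), note that we can choose $(s,h,v)$ with
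$h\ne0$. Take an eigenvector of $A$ and $v=0$ if $A$ is not Hurwitz, and
otherwise take $s=1$ and $h=(I-A)^{-1}Ev$ with $Ev\ne0$. Then
\eqref{eq:claim} shows that $\ker L=\R\one$, which proves (d).

\emph{3) Weak coupling.} Fix $\rho$ and replace $L$ by $\varepsilon L$. The
state $(\bar x,\bar x_c)$ has system matrix
\[
\mathcal A_\varepsilon=\begin{pmatrix}A&BF_c\\
\varepsilon\bar LB_cC&A_c+\varepsilon\bar LC_cH_c\end{pmatrix}.
\]
Let $\Psi_\varepsilon(s)$ be the upper left block of
$(sI-\mathcal A_\varepsilon)^{-1}$. For $\varepsilon>0$ it has no poles in
$\re s>0$, because $\bar x(t)\to0$ for all initial conditions. Suppose that
$A$ has an eigenvalue in $\re s>0$. Surround it by a small circle in that
half plane which avoids the spectrum of $\mathcal A_0$. As
$\varepsilon\to0$,
\[
0=\oint\Psi_\varepsilon(s)\,ds\;\longrightarrow\;\oint(sI-A)^{-1}ds\ne0.
\]
This contradiction proves (b).
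\end{proof}

\subsection{Partial-state coupling}

For $\delta>0$, define
\[
\Ric_\delta(Q)=AQ+QA\T+EE\T-\delta^{-2}QC\T CQ.
\]

\begin{protocol}[Partial-state coupling]\label{p2}
Let $P>0$ solve \eqref{eq:P}. Agent $i$ transmits $\xi_i=\chi_i$ and uses
\[
\begin{aligned}
\dot{\hat x}_i&=A\hat x_i-\rho BB\T P\hat\zeta_i+K(\zeta_i-C\hat x_i),\\
\dot\chi_i&=A\chi_i+Bu_i+\rho(\hat x_i-\hat\zeta_i),\\
u_i&=-\rho B\T P\chi_i.
\end{aligned}
\]
Here $K=\delta^{-2}QC\T$, where for each $\rho\ge1$ we choose $\delta>0$
and $Q>0$ such that one of the following holds:
\begin{itemize}
\item[(i)] $\Ric_\delta(Q)+\rho^2Q^2\le0$;
\item[(ii)] $\Ric_\delta(Q)+\delta^2I=0$ and $\trace Q\le\rho^{-2}$.
\end{itemize}
\end{protocol}

Protocol 2 of \cite{source} is choice (i) with equality. Choice (ii) is a
Kalman filter.

\begin{theorem}\label{thm2}
Consider the MAS \eqref{eq:agent}, \eqref{eq:zeta}, where $E\ne0$ or $A$ is
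not Hurwitz.
\begin{enumerate}
\item Problem~\ref{prob} is solvable if and only if (a)--(e) hold.
\item Under these conditions, choice (ii) is possible for every $\rho\ge1$.
With any gains satisfying (i) or (ii), Protocol~\ref{p2} solves the
problem, and $\|T_{ij}\|_{H_2}\le c\rho^{-1/2}$ for all $\rho\ge1$.
\end{enumerate}
\end{theorem}

Condition (c) enters the design only through the next lemma.

\begin{lemma}\label{lem:kalman}
If $(C,A)$ is detectable and (c) holds, then the solution $Q_\delta>0$ of
$\Ric_\delta(Q)+\delta^2I=0$ tends to zero as $\delta\to0$.
\end{lemma}

\begin{proof}
The solution exists by \eqref{eq:lq}. Suppose that $q=\|Q_\delta\|$ stays
away from zero along a sequence $\delta\to0$. On a subsequence,
$1/q\to\theta\ge0$ and $\hat Q=Q_\delta/q\to SS\T\ne0$, where $S$ has
independent columns. In the identity
\[
A\hat Q+\hat QA\T+q^{-1}(EE\T+\delta^2I)=q\delta^{-2}\,\hat QC\T C\hat Q
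\]
the left side converges, while $q\delta^{-2}\to\infty$. Therefore
\[
CS=0,\qquad\Omega:=ASS\T+SS\T A\T+\theta EE\T\ge0.
\]
We will use twice that $U\Omega U\T=0$ implies $U\Omega=0$.

First take a matrix $U$ with kernel $\im S+\im E$. Then $U\Omega U\T=0$, so
$UASS\T=0$ and $UAS=0$. Hence
\begin{equation}\label{eq:Z}
AS=SZ+EJ
\end{equation}
for some real $Z$ and $J$. If $Zy=sy$ with $y\ne0$, then $h=Sy\ne0$
satisfies $Ch=0$ and $(sI-A)h=-EJy$, so $\re s\le0$ by (c). Thus
$\trace Z\le0$ for \emph{every} solution of \eqref{eq:Z}.

It follows that $\im S\cap\im E=\{0\}$. Indeed, if $Sp=Er$ with $p\ne0$,
then $(Z+tpp\T,J-trp\T)$ solves \eqref{eq:Z} for all real $t$, and the
trace of $Z+tpp\T$ is positive for large $t$.

We can therefore take a second matrix $U$, with $US=I$ and $UE=0$. Then
$U\Omega U\T=Z+Z\T$ is positive semidefinite with nonpositive trace, so it
is zero. Hence $0=U\Omega=ZS\T+S\T A\T$, that is, $AS=-SZ\T=SZ$. The
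skew-symmetric matrix $Z$ has an eigenvector $y$ with eigenvalue on the
imaginary axis. Then $Sy\in\ker C$ is an eigenvector of $A$ for the same
eigenvalue, which contradicts detectability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
\emph{Sufficiency.} By Lemma~\ref{lem:kalman}, choice (ii) is possible for
all small $\delta$. Put $\eta=Lx-\hat x$, so that \eqref{eq:chi} holds.
Since $-\rho BB\T P\hat\zeta=LBu$, we have
\[
\dot\eta=(A-KC)\eta+LE\omega.
\]
Thus $\bar\eta=\bar LH\bar\omega$ with $H=(sI-A+KC)^{-1}E$. Moreover,
\[
(A-KC)Q+Q(A-KC)\T+EE\T\le\Ric_\delta(Q).
\]
So Lemma~\ref{lem:lyap} applies with $W=Q$, taking $\kappa=\rho$ in case
(i) and $\kappa=\delta/\|Q\|$ in case (ii). It shows that $A-KC$ is
Hurwitz, which together with \eqref{eq:cascade} gives synchronization. It
also shows that
\[
\|\rho H\|_{H_\infty}\le1\text{ in case (i)},\qquad
\|\rho H\|_{H_2}\le1\text{ in case (ii)}.
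\]
The first term of \eqref{eq:transfer} has already been estimated. The
second has transfer matrix $G\,(B\T PR\bar L)\,(\rho H)$, whose middle
factor has $H_\infty$ norm at most $c$. Its $H_2$ norm is therefore at most
$c\rho^{-1/2}$, by the first bound in \eqref{eq:G} in case (i) and by the
second in case (ii).

\emph{Necessity} was shown for arbitrary $C$ in the proof of
Theorem~\ref{thm1}.
\end{proof}

\begin{remark}\label{rem:exist}
The proof is complete without knowing when choice (i) is possible, but
Lemma~\ref{lem:kalman} also covers this under the hypothesis of
\cite{source}. Let $(A,E,C,0)$ be left invertible with all invariant zeros
in the open left half plane. For small $\beta>0$, the lemma applies with
$A+\beta I$ in place of $A$. This standard shift gives $Q_\delta>0$ with
$Q_\delta\to0$ and
\[
\Ric_\delta(Q_\delta)+\rho^2Q_\delta^2
=\rho^2Q_\delta^2-2\beta Q_\delta-\delta^2I.
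\]
The right side is negative definite for small $\delta$, so (i) can be met.

If in addition $(A,E)$ is controllable, equality can be achieved by the
usual comparison argument. Put
\[
\Gamma(Y)=A\T Y+YA+YEE\T Y-\delta^{-2}C\T C+\rho^2I,
\]
so that (i) reads $\Gamma(Q^{-1})\le0$. Take $Y=Q_\delta^{-1}$, and let
$\Delta>0$ solve \eqref{eq:lq} for $F=-A-EE\T Y$, $D=E$ and
$\Sigma=-\Gamma(Y)>0$. Expanding gives $\Gamma(Y+\Delta)=0$. Hence
$Q=(Y+\Delta)^{-1}$ solves the equation of \cite{source}.
\end{remark}

\section{Numerical examples}\label{sec:ex}

The following cases can be checked by hand. They explain where our
statements differ from those of \cite{source}. In each case $\mathbb G$ is
the class of all graphs with a directed spanning tree.

\emph{Case I: a zero on the imaginary axis.} Let
\[
A=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\quad
B=E=\begin{pmatrix}0\\1\end{pmatrix},\quad
C=\begin{pmatrix}0&1\end{pmatrix}.
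\]
The agent is controllable and observable, and $A$ has imaginary
eigenvalues. The kernel of $C$ is spanned by $h=(1,0)\T$, and
$(sI-A)h=(s,1)\T$ lies in $\im E$ only for $s=0$. So (a)--(e) hold, and
Problem~\ref{prob} is solvable although there is an invariant zero at the
origin. Choice (i) is impossible for $\rho>1$, because $H(0)=h$ for every
stabilizing $K$.

\emph{Case II: an unsolvable Riccati equation.} Let $A=0$, $B=C=I_2$ and
$E=(1,0)\T$. The system $(A,E,C,0)$ is left invertible and has no invariant
zeros, so all hypotheses of \cite[Theorem 2]{source} hold. Equality in (i)
reads
\[
(\delta^{-2}-\rho^2)Q^2=EE\T.
\]
For $Q>0$ the left side has rank zero or two, while the right side has rank
one. So the protocol of \cite{source} is not defined for this agent.
Choice (ii) and the inequality (i) remain available.

\emph{Case III: the rate.} Let $A=0$, $B=C=E=1$, $N=2$, $a_{12}=1$ and
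$a_{21}=0$. Then $P=\bar L=1$. Under Protocol~\ref{p1}, the impulse
response from $\omega_1-\omega_2$ to $x_1-x_2$ is $(1+\rho t)e^{-\rho t}$,
so $\|T_{12}\|_{H_2}^2=5/(2\rho)$. The exponent $-1/2$ in
Theorem~\ref{thm1} therefore cannot be improved. The order $\rho^{-1}$
displayed in the proofs of \cite{source} is valid for the squared norm.

\section{Conclusion}

We gave an elementary proof of the solvability conditions for scale-free
$H_2$ almost state synchronization, with full-state and partial-state
coupling. Necessity comes from signals that a protocol cannot affect or
cannot see, and from the limit of weak coupling. Sufficiency comes from one
Lyapunov inequality and a trace argument for the Kalman filter. The proof
also identifies the exact condition on the zeros, which admits zeros on the
imaginary axis, and it gives an observer gain in the cases where the
original one does not exist.

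\end{document}
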